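\documentclass[peerreview]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bbm}

\newcommand{\trace}[1]{\mathrm{Tr}\left\{#1\right\}}
\newcommand{\identity}{\mathbbm{1}}
\newcommand{\CET}{\mathcal{C}_{\text{ET}}}
\newcommand{\RHK}{\mathcal{R}_{\text{ET-HK}}}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Inner Bound for the Interference Channel with Entangled Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the inner bound of Hawellek, Mohan, Aghaee and Deppe for the two-user discrete memoryless interference channel with entangled transmitters, under the average error criterion. The code is a superposition code that may have more cloud centers than messages. The number of centers is given by one explicit formula, which covers the whole seven-inequality region for each fixed distribution. The proof uses no Fourier--Motzkin elimination, no change of distribution, and no covering or typicality lemma. Its only asymptotic tool is the law of large numbers. We also derive the accompanying outer bound, with non-strict inequalities, from the usual cut-set argument.
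\end{abstract}

\section{Introduction}

Shared entanglement is one of the resources that a quantum infrastructure could offer to classical networks. It can raise communication rates even when all channel inputs and outputs are classical. Quek and Shor \cite{QS} studied such enhancements for the interference channel (IC). For the multiple access channel (MAC), Leditzky et al.\ \cite{LALS} obtained an advantage from non-local games, and Pereg et al.\ \cite{PDB} gave general bounds on the capacity region.

Hawellek et al.\ \cite{HMAD} then treated the general IC with entangled transmitters. Their main result \cite[Theorem~3]{HMAD} is the achievability of a region described by seven inequalities. It contains the Han--Kobayashi bound \cite{HK}, in the compact form of Chong et al.\ \cite{CMGE}, as the special case without entanglement. Conversely, once the measurements are absorbed into the channel, the remaining problem is classical. Quoting the Han--Kobayashi theorem would therefore leave all of the work inside the citation. A simpler proof has to simplify the classical argument too.

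The usual argument splits each message, removes the split rates by Fourier--Motzkin elimination, and arrives at nine inequalities. A second argument, with different distributions, then disposes of two of them. Kolte et al.\ \cite{KOP} and Muramatsu \cite{Mur} showed that the messages need not be split, at the price of more elaborate codes.

In this paper, we prove the inner bound of \cite{HMAD} in full with a plain superposition code. Message $m$ is placed in cloud $m \bmod K$, and $K$ may exceed the number of messages. With this freedom, the cloud rates can be written down in closed form and checked in three lines. All false decoding candidates are then handled by one estimate.

Section~\ref{sec:def} fixes the model, and Section~\ref{sec:classical} reviews the earlier proofs and what we take from them. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:example} gives an example in which the additional clouds matter. The proofs are in Sections~\ref{sec:inner} and~\ref{sec:outer}, and Section~\ref{sec:conclusion} concludes.

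\section{Definitions}
\label{sec:def}

\subsection{Basic Definitions}

Logarithms have base two and rates are nonnegative. We write $x^n=(x[1],\dots,x[n])$, and $p^n$ denotes the $n$-fold product of a distribution or conditional distribution $p$. Whenever $k\in\{1,2\}$ denotes one user, $j=3-k$ denotes the other. A positive operator-valued measure (POVM) is a family of positive semi-definite operators whose sum is the identity $\identity$.

Throughout, $P=P_{Y_1,Y_2|X_1,X_2}$ is a memoryless IC with finite alphabets $\mathcal{X}_k$ and $\mathcal{Y}_k$. Auxiliary alphabets may be finite or countable, and the dimension of the quantum systems is not restricted.

\subsection{Interference Channel with Entangled Transmitters}

We use the model of \cite{HMAD}, rounding up when $2^{nR_k}$ is not an integer.

\begin{definition}
A code of length $n$ and rates $(R_1,R_2)$ consists of a state on a bipartite system $E_1E_2$ and, for each user $k$,
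\begin{itemize}
\item the message set $[1:N_k]$, where $N_k=\lceil 2^{nR_k}\rceil$;
\item a POVM $\{L^{(m_k)}_{x_k^n}\}_{x_k^n\in\mathcal{X}_k^n}$ on $E_k$ for every message $m_k$;
\item a decoder $g_k:\mathcal{Y}_k^n\to[1:N_k]$.
\end{itemize}
\end{definition}

Transmitter $k$ measures $E_k$ with the POVM of its message and sends the outcome. If the shared state is $\psi$, the inputs to $P^n$ thus have the distribution
\begin{equation}
f(x_1^n,x_2^n|m_1,m_2)=\trace{\big(L^{(m_1)}_{x_1^n}\otimes L^{(m_2)}_{x_2^n}\big)\psi}.
\label{eq:f}
\end{equation}
For independent uniform messages $M_1,M_2$, let $\overline{P}^{(n)}_{e,k}=\Pr(g_k(Y_k^n)\neq M_k)$. A rate pair is achievable if there are codes of every length $n$ with these rates such that $\overline{P}^{(n)}_{e,1}+\overline{P}^{(n)}_{e,2}\to0$. The closure of the set of such pairs is the capacity region $\CET(P)$.

\section{Proofs of the Inner Bound for the Classical Interference Channel}
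\label{sec:classical}

\subsection{Proofs with Rate Splitting}

Han and Kobayashi \cite{HK} divide each message into a common and a private part. In the version of Chong et al.\ \cite{CMGE}, also presented in \cite[Chapter~6]{EK}, the common part selects a cloud center of a superposition code \cite{Cover} and the private part selects a satellite. Each receiver searches over the centers of the other user without having to identify the correct one. This gives eight constraints on four nonnegative split rates.

Fourier--Motzkin elimination turns these constraints into the seven desired inequalities and two more. A rate pair that violates one of the latter is reached with another distribution, in which one user has no common part \cite{CMGE}. The proof in \cite{HMAD} follows this route up to the elimination and does not include the last step (see Section~\ref{sec:example}).

\subsection{Proofs without Rate Splitting}

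The closest work to ours is that of Kolte, \"Ozg\"ur and Permuter \cite[Section~III]{KOP}. They use an auxiliary codebook that is not tied to a part of the message, and they already obtain the seven inequalities for a fixed distribution. Each encoder searches two independent codebooks for a jointly typical pair, which, as they point out, generates a superposition codebook indirectly. Their analysis uses the mutual covering, conditional typicality, packing and multivariate packing lemmas. It ends by eliminating four auxiliary rates from ten constraints. Muramatsu \cite{Mur} also avoids rate splitting, using constrained random number generators and the hash property of function ensembles.

We share with \cite{KOP} the idea of letting the size of the auxiliary codebook vary freely. We take the layered codebook and the non-unique search from \cite{CMGE}, and the letter-by-letter measurement from \cite{PDB,HMAD}. Our decoder is the likelihood-ratio threshold test of Feinstein and Shannon \cite{Fei,Sha}, with several thresholds as in \cite{Han}. What we add is the observation that the count \eqref{eq:count} below frees the codebook size without any search at the encoder, together with the explicit choice \eqref{eq:S} that replaces the elimination.

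\section{Main Results}
\label{sec:main}

\subsection{Inner Bound}

Let $\mathcal{P}$ consist of all distributions of the form
\begin{multline}
p(v_0)\,p(v_1,u_1|v_0)\,p(v_2,u_2|v_0)\\
\cdot\trace{\big(L_1(x_1|v_0,v_1,u_1)\otimes L_2(x_2|v_0,v_2,u_2)\big)\varphi}\,P(y_1,y_2|x_1,x_2),
\label{eq:p}
\end{multline}
where $\varphi$ is a bipartite state and each $L_k(\cdot|v_0,v_k,u_k)$ is a POVM on its $k$th part. For $p\in\mathcal{P}$, put
\begin{align*}
a_k&=I(V_k;Y_k|V_0,U_1,U_2), & b_k&=I(V_k,U_k;Y_k|V_0,U_j),\\
c_k&=I(V_k,U_j;Y_k|V_0,U_k), & d_k&=I(V_k,U_1,U_2;Y_k|V_0).
\end{align*}
Let $\RHK(P,p)$ be the set of rate pairs such that, for $k=1,2$,
\begin{equation}
\begin{aligned}
R_k&<b_k, & R_1+R_2&<a_k+d_j,\\
R_1+R_2&<c_1+c_2,\qquad & 2R_k+R_j&<a_k+c_j+d_k.
\end{aligned}
\label{eq:region}
\end{equation}
These are exactly the seven inequalities (17)--(23) of \cite{HMAD}.

\begin{theorem}[{\cite[Theorem~3]{HMAD}}]
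\label{thm:inner}
For every discrete memoryless IC $P$ and every $p\in\mathcal{P}$, each pair in $\RHK(P,p)$ is achievable with entangled transmitters. Hence
\[
\CET(P)\supseteq\bigcup_{p\in\mathcal{P}}\RHK(P,p).
\]
\end{theorem}

We prove this in Section~\ref{sec:inner}, without appeal to any earlier coding theorem.

\begin{remark}
With $L_k(x_k|v_0,v_k,u_k)=\delta_{x_k,v_k}\identity$ we have $V_k=X_k$, and the code of Section~\ref{sec:inner} is classical. That section therefore also proves the compact Han--Kobayashi bound.
\end{remark}

\subsection{Outer Bound}

For completeness, we also treat the outer bound \cite[Theorem~6]{HMAD}. Define $\mathcal{P}'$ like $\mathcal{P}$, but without $U_1,U_2$ and with an arbitrary joint distribution $p(v_1,v_2|v_0)$.

\begin{theorem}
\label{thm:outer}
For every discrete memoryless IC $P$, each pair in $\CET(P)$ satisfies
\[
R_k\le I(V_k;Y_k|V_0,V_j)\quad(k=1,2),\qquad R_1+R_2\le I(V_1,V_2;Y_1,Y_2|V_0)
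\]
for some $p'\in\mathcal{P}'$. One may take $V_0$ constant and $V_k=X_k$.
\end{theorem}

The proof in Section~\ref{sec:outer} is the standard cut-set argument \cite{EK}. Fawzi and Ferm\'e \cite{FF} proved a bound of this kind, with correlated inputs, for the MAC with non-signaling assistance.

\begin{remark}
In \cite{HMAD}, these three inequalities are printed as strict. They have to be read as non-strict: for two noiseless binary links, $(1,1)$ is achievable while $I(V_1;Y_1|V_0,V_2)\le1$.
\end{remark}

\section{Channel Example}
\label{sec:example}

This example is not used in the proofs. It shows why we allow more clouds than messages.

With common rates $R_k'$ and private rates $R_k''$, the constraints in \cite[Section~VI]{HMAD} include $R_1''<a_1$ and $R_1'+R_2''<c_2$. They force
\begin{equation}
R_1<a_1+c_2,
\label{eq:extra}
\end{equation}
which is one of the two additional inequalities mentioned in Section~\ref{sec:classical}. Now take binary inputs with $Y_1=(X_1,X_2)$ and $Y_2=X_2$. Let $V_0$ be constant, let $X_1,X_2$ be independent and uniform, and let $U_k=V_k=X_k$. Then
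\[
(a_1,b_1,c_1,d_1)=(0,1,1,2),\qquad(a_2,b_2,c_2,d_2)=(0,1,0,1).
\]
The region \eqref{eq:region} is the triangle $R_1+R_2<1$, and none of its points satisfies \eqref{eq:extra}. Thus, for a fixed $p$, elimination alone does not give \eqref{eq:region}, and the rate-splitting proof needs a further step such as that of \cite{CMGE}.

In our proof this is not a separate case. For $R_1=R_2=1/4$ and $\delta=1/24$, formula \eqref{eq:S} gives the cloud rates $S_1=2/3$ and $S_2=4/3$. Most clouds then contain no message, and the analysis is unchanged.

\section{Proof of Theorem~\ref{thm:inner} (Inner Bound)}
\label{sec:inner}

Fix $p\in\mathcal{P}$ and a pair $(R_1,R_2)$ satisfying \eqref{eq:region}.

\subsubsection{Choice of the Cloud Rates}

Choose $\delta>0$ so that $(R_1+2\delta,R_2+2\delta)$ still satisfies \eqref{eq:region}. Subtract $R_k+2\delta$ from each of $a_k,b_k,c_k,d_k$, and call the results $A_k,B_k,C_k,D_k$. The seven inequalities become
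\[
B_k>0,\qquad A_k+D_j>0,\qquad C_1+C_2>0,\qquad A_k+C_j+D_k>0.
\]
The chain rule gives $A_k\le C_k$ and $B_k\le D_k$. Define
\begin{equation}
S_k=\min\{D_j,\;C_j+D_k\}.
\label{eq:S}
\end{equation}
Then
\begin{align*}
S_k&\ge\min\{B_j,\;A_j+D_k\}>0,\\
S_k+A_k&=\min\{A_k+D_j,\;A_k+C_j+D_k\}>0,\\
S_k+C_k&=\min\{C_k+D_j,\;C_1+C_2+D_k\}\ge\min\{C_k+D_j,\;D_k\}=S_j.
\end{align*}
So both cloud rates are positive and, for $k=1,2$,
\begin{equation}
-S_k\le A_k,\qquad 0\le B_k,\qquad S_j-S_k\le C_k,\qquad S_j\le D_k.
\label{eq:four}
\end{equation}

\subsubsection{Code Construction}

Let $K_k=\lceil2^{nS_k}\rceil\le2\cdot2^{nS_k}$. Generate the codebook in three stages. Within each stage, all sequences of both users are conditionally independent given the earlier stages.
\begin{itemize}
\item Draw $V_0^n\sim p^n_{V_0}$.
\item For each residue $\ell$ modulo $K_k$, draw a center $U_k^n(\ell)\sim p^n_{U_k|V_0}(\cdot|V_0^n)$. For a message $m$, write $U_k^n(m)$ for $U_k^n(m\bmod K_k)$.
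\item For each $m\in[1:N_k]$, draw a satellite $V_k^n(m)\sim p^n_{V_k|V_0,U_k}(\cdot|V_0^n,U_k^n(m))$.
\end{itemize}
If a message shares its residue with $t$ \emph{other} messages, then $tK_k\le N_k-1$. Therefore
\begin{equation}
t\le2^{n(R_k-S_k)}.
\label{eq:count}
\end{equation}
This holds also for $S_k>R_k$, where it says that $t=0$.

\subsubsection{Encoder $k$}

The shared state is $\varphi^{\otimes n}$. To send $m_k$, transmitter $k$ measures its part of the $i$th copy with $L_k(\cdot|V_0[i],V_k(m_k)[i],U_k(m_k)[i])$ and sends the outcome as $X_k[i]$. The trace in \eqref{eq:f} factors over $i$. Hence, for any fixed messages and averaged over the codebook, the sequence $V_0^n$, the selected centers and satellites, and the channel inputs and outputs have the joint distribution $p^n$.

\subsubsection{Decoders}

We describe and analyze decoder~1. Decoder~2 is obtained by exchanging the users. Put $W=(V_0,V_1,U_1,U_2)$, and for $T\subseteq\{1,2\}$ put
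\[
W_T=\big(V_0,(U_k)_{k\in T}\big),\qquad I_T=I(W;Y_1|W_T).
\]
A \emph{candidate} is a pair $(m,\ell)$ of a message $m\in[1:N_1]$ and a residue $\ell$ modulo $K_2$. Its word is $(V_0^n,V_1^n(m),U_1^n(m),U_2^n(\ell))$, which has distribution $p_W^n$ by \eqref{eq:p}. Given the output $y^n$, a candidate with word $w^n$ \emph{passes} if
\begin{equation}
p^n_{Y_1|W}(y^n|w^n)>2^{n(I_T-\delta)}\,p^n_{Y_1|W_T}(y^n|w_T^n)\qquad\text{for all }T\subseteq\{1,2\}.
\label{eq:test}
\end{equation}
The decoder outputs the smallest message that occurs in a passing candidate, or $1$ if no candidate passes.

\subsubsection{Analysis of Probability of Error}

Fix the transmitted messages $(m_1,m_2)$. Call $(m_1,m_2\bmod K_2)$ the \emph{true} candidate, and call $(m,\ell)$ \emph{false} if $m\ne m_1$. Decoding is correct if the true candidate passes and no false one does.

The word of the true candidate and $Y_1^n$ have distribution $p^n_{W,Y_1}$. For each $T$, the logarithm of the ratio of the two likelihoods in \eqref{eq:test} is then a sum of $n$ i.i.d.\ terms with mean $H(Y_1|W_T)-H(Y_1|W)=I_T$. The terms are integrable because $\mathcal{Y}_1$ is finite. By the law of large numbers, the true candidate fails with a probability $\eta_n\to0$, which does not depend on $(m_1,m_2)$.

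The \emph{type} of a false candidate is the set $T$ of users for which it has the same center index as the true candidate. The two candidates share the part $W_T^n$ of their words. The rest of the false word consists of the satellite $V_1^n(m)$ and the centers of the users outside $T$. Given $W_T^n$, these were drawn independently of all sequences selected by the encoders, so they are conditionally independent of $Y_1^n$. By \eqref{eq:test} for this $T$, the false candidate passes with probability
\begin{align}
\sum_{(w^n,y^n)\text{ satisfying }\eqref{eq:test}}p_W^n(w^n)\,p^n_{Y_1|W_T}(y^n|w_T^n)
&\le2^{-n(I_T-\delta)}\sum_{w^n,y^n}p_W^n(w^n)\,p^n_{Y_1|W}(y^n|w^n)\nonumber\\
&=2^{-n(I_T-\delta)}.
\label{eq:false}
\end{align}

It remains to count. There are at most $2^{nR_1}$ choices of $m\neq m_1$, and by \eqref{eq:count} at most $2^{n(R_1-S_1)}$ if $1\in T$. There are at most $K_2$ choices of $\ell$, and only one if $2\in T$. This gives
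\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|cccc}
\text{type }T&\{1,2\}&\{2\}&\{1\}&\emptyset\\\hline
I_T&a_1&b_1&c_1&d_1\\
\text{false candidates, at most}&2^{n(R_1-S_1)}&2^{nR_1}&2\cdot2^{n(R_1-S_1+S_2)}&2\cdot2^{n(R_1+S_2)}
\end{array}
\]
The four inequalities \eqref{eq:four} for $k=1$, taken in order, show that each count is at most $2\cdot2^{n(I_T-2\delta)}$. By \eqref{eq:false} and the union bound, the average over codebooks satisfies
\[
\mathbb{E}\big[\overline{P}^{(n)}_{e,1}\big]\le\eta_n+8\cdot2^{-n\delta}\longrightarrow0.
\]
The same argument applies to decoder~2, using \eqref{eq:four} for $k=2$. For each $n$, fix a codebook for which $\overline{P}^{(n)}_{e,1}+\overline{P}^{(n)}_{e,2}$ is at most its mean. These codes achieve $(R_1,R_2)$.
\qed

\section{Proof of Theorem~\ref{thm:outer} (Outer Bound)}
\label{sec:outer}

Take a sequence of codes achieving $(R_1,R_2)$. Summing \eqref{eq:f} over $x_1^n$ replaces the first operator by $\identity$, so $X_2^n$ is independent of $M_1$. Let $J$ be uniform on $[1:n]$ and independent of everything else, and put $X_k=X_k[J]$ and $Y_k=Y_k[J]$. The conditional distribution of $(Y_1,Y_2)$ given $(X_1,X_2)$ is $P$. Fano's inequality, the independence just noted, and the Markov chain $M_1-(X_1^n,X_2^n)-Y_1^n$ give the first three steps of
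\[
nR_1-o(n)\le I(M_1;Y_1^n)\le I(M_1;Y_1^n|X_2^n)\le I(X_1^n;Y_1^n|X_2^n)\le nI(X_1;Y_1|X_2).
\]
The last step holds because $H(Y_1^n|X_2^n)\le nH(Y_1|X_2,J)\le nH(Y_1|X_2)$, while $H(Y_1^n|X_1^n,X_2^n)=nH(Y_1|X_1,X_2)$ by memorylessness. The bound for $R_2$ is symmetric. Likewise,
\[
n(R_1+R_2)-o(n)\le I(X_1^n,X_2^n;Y_1^n,Y_2^n)\le nI(X_1,X_2;Y_1,Y_2).
\]

The distribution of $(X_1,X_2)$ lies in a compact simplex, on which the three single-letter mutual informations are continuous. Passing to a convergent subsequence gives one distribution for which
\[
R_k\le I(X_k;Y_k|X_j)\quad(k=1,2),\qquad R_1+R_2\le I(X_1,X_2;Y_1,Y_2).
\]
The same compactness argument extends this to limits of achievable pairs. Finally, let $V_0$ be constant, give $(V_1,V_2)$ this distribution, and set $L_k(x_k|v_0,v_k)=\delta_{x_k,v_k}\identity$. This defines an element of $\mathcal{P}'$ with $V_k=X_k$.
\qed

\section{Conclusion and Discussion}
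\label{sec:conclusion}

We have proved the inner bound of \cite{HMAD} with one code construction, one formula for its parameters and one estimate for false candidates. The region is unchanged. The cardinality bounds, the reduction to pure states and the magic square example in \cite{HMAD} are separate results, which we neither use nor reprove.

The simplification comes from \eqref{eq:count}. Rate splitting treats $R_k-S_k$ as the rate of a private message, which must be nonnegative. In the error analysis, however, $2^{n(R_k-S_k)}$ only has to bound the number of competitors within a cloud, and that number can be zero. It is known that constraints belonging to absent messages may be dropped case by case (see, e.g., \cite{RTD}). Allowing $S_k>R_k$ covers these cases within the single system \eqref{eq:four}, which \eqref{eq:S} solves.

Entanglement enters the achievability proof only through the factorization of the trace over the channel uses. The same proof therefore applies to any shared resource that turns local settings into channel inputs and is available in independent copies, such as non-signaling boxes between the transmitters.

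\begin{thebibliography}{16}

\bibitem{QS}
Y.~Quek and P.~W. Shor, ``Quantum and superquantum enhancements to two-sender, two-receiver channels,'' \emph{Phys. Rev. A}, vol.~95, no.~5, 052329, 2017.

\bibitem{LALS}
F.~Leditzky, M.~A. Alhejji, J.~Levin, and G.~Smith, ``Playing games with multiple access channels,'' \emph{Nature Communications}, vol.~11, 1497, 2020.

\bibitem{PDB}
U.~Pereg, C.~Deppe, and H.~Boche, ``The multiple-access channel with entangled transmitters,'' arXiv:2303.10456, 2023.

\bibitem{HMAD}
J.~Hawellek, A.~Mohan, H.~Aghaee, and C.~Deppe, ``The interference channel with entangled transmitters,'' arXiv:2411.10067, 2024.

\bibitem{HK}
T.~S. Han and K.~Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~1, pp. 49--60, 1981.

\bibitem{CMGE}
H.-F. Chong, M.~Motani, H.~K. Garg, and H.~El~Gamal, ``On the Han--Kobayashi region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~7, pp. 3188--3195, 2008.

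\bibitem{KOP}
R.~Kolte, A.~\"Ozg\"ur, and H.~Permuter, ``Multicoding schemes for interference channels,'' arXiv:1502.04273, 2015.

\bibitem{Mur}
J.~Muramatsu, ``On the achievability of interference channel coding,'' arXiv:2201.10756, 2022.

\bibitem{EK}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{Cover}
T.~M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~1, pp. 2--14, 1972.

\bibitem{Fei}
A.~Feinstein, ``A new basic theorem of information theory,'' \emph{IRE Trans. Inf. Theory}, vol.~4, no.~4, pp. 2--22, 1954.

\bibitem{Sha}
C.~E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Information and Control}, vol.~1, no.~1, pp. 6--25, 1957.

\bibitem{Han}
T.~S. Han, ``An information-spectrum approach to capacity theorems for the general multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~7, pp. 2773--2795, 1998.

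\bibitem{FF}
O.~Fawzi and P.~Ferm\'e, ``Multiple-access channel coding with non-signaling correlations,'' arXiv:2206.10968, 2022.

\bibitem{RTD}
S.~Rini, D.~Tuninetti, and N.~Devroye, ``New inner and outer bounds for the memoryless cognitive interference channel and some new capacity results,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~7, pp. 4087--4109, 2011.

\end{thebibliography}

\end{document}
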